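# Width–Approximation Trade-Offs for Learning Bayesian Networks with Small Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider Bayesian networks whose moralised graph breaks into components of size at most $d$ after $k$ vertices are deleted. The best such network can be approximated in polynomial time with ratio $1/d$. We ask how many further deletions, or how much treewidth, the output must be allowed in order to reach a ratio $\rho$ that does not depend on $d$. First, we give a deterministic polynomial-time algorithm whose output needs at most $(\rho+(1-\rho)\ln(1-\rho))n+o(n)$ deletions and has treewidth at most $(1-\sqrt{1-\rho})^2n+o(n)$, where $n$ is the number of vertices. Second, we prove that both coefficients are optimal for every $\rho\in(0,1)$, unless P = NP. Third, we show that treewidth $n/d^{2+\varepsilon}$ still permits only ratio $\mathcal O_\varepsilon(1/d)$, unless NP ⊆ BPP. The exponent 2 is best possible.

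**Keywords:** Bayesian Network Structure Learning, Bicriteria Approximation, Treewidth, Hardness of Approximation.

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per vertex. In score-based learning, each vertex receives a local score for its parent set, and the task is to find a DAG of maximum total score. This task is NP-hard (Chickering, 1996). Using the learned network can also be expensive, since standard exact inference is exponential in the treewidth of the moralised graph (Lauritzen and Spiegelhalter, 1988).

Inference stays cheap in the class $\Pi_d+kv$ of graphs that have components of size at most $d$ once at most $k$ vertices are deleted. For fixed $k$, an optimal network in this class can be found in polynomial time when $d=1$ (Korhonen and Parviainen, 2015). Grüttemeier and Komusiewicz (2022) extended this to $d=2$ and proved NP-hardness for $d\ge3$.

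Kundu, Parviainen and Saurabh (2024) gave a $1/d$-approximation for this class through weighted set packing. Stronger packing algorithms improve the constant (Berman, 2000; Taziki and Zenklusen, 2026; see also arXiv:2612.06893 and arXiv:2612.07662). However, the order $1/d$ is unavoidable for packing sets of size $d$, unless NP ⊆ BPP (Lee et al., 2024). Harviainen et al. (2026) found a similar dependence on component size for polytrees.

For unconstrained networks, Kundu et al. showed that accuracy can be bought with learning time: ratio $\rho$ costs about $2^{\rho n}$ steps. We ask whether, for their constrained class, it can instead be bought with inference time. Keep the learner polynomial, and keep comparing its score with the best network in $\Pi_d+kv$. *How much wider must the output be for the ratio to rise from $1/d$ to $\rho$?* To our knowledge, this question has not been studied. The answer is given by the functions

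$$\kappa(\rho)=\rho+(1-\rho)\ln(1-\rho),\qquad \tau(\rho)=\bigl(1-\sqrt{1-\rho}\bigr)^2 .$$

Our first contribution is a polynomial-time algorithm with ratio $\rho$ for all fixed $d$ and $k$. Its output has components of size at most $d$ after $\kappa(\rho)n+o(n)$ deletions, and has treewidth at most $\tau(\rho)n+o(n)$ (Theorem 5, Corollary 6).

Our second and main contribution is a matching lower bound. Unless P = NP, neither coefficient can be lowered by any $\varepsilon>0$ once $d$ is a large enough constant. For deletions, this holds even if the output may keep components of small linear size (Theorem 11).

Our third contribution locates the point where extra width starts to help. Treewidth $n/d^{2+\varepsilon}$ improves on $1/d$ by at most a constant factor (Theorem 13). In contrast, treewidth $C^2n/d^2+o(n)$ improves on it by any desired factor $C<d$. This extends the bound of Lee et al., up to its constant, from disjoint packings to outputs of linear treewidth.

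Several ingredients come from earlier work. The algorithm uses randomised rounding (Raghavan and Thompson, 1987), analysed as for maximum coverage, and the core–periphery method of Korhonen and Parviainen as adapted by Kundu et al. Theorem 11 uses the many-prover construction and partition systems of Feige (1998). These are known to yield *upper* bounds of the form $1-e^{-\lambda}$ on coverage (Feige et al., 2004). To bound width, we also need *lower* bounds on the coverage of every subfamily of a solution, and we obtain them from a second layer of partition systems. Theorem 13 uses the affine-plane gadget of Lee et al. and random sparsification, which they adapt from Lee and Manurangsi (2024). The closest bicriteria result we know is that of Davies et al. (2025), who prove hardness of set packing when each chosen set may discard a small fraction of its elements.

The following table illustrates the trade-off. With binary variables, exact inference in the output network takes time $2^{\tau(\rho)n+o(n)}$.

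| Ratio $\rho$ | 0.1 | 1/3 | 1/2 | 2/3 | 0.9 |
|---|---|---|---|---|---|
| Deleted fraction $\kappa(\rho)$ | 0.005 | 0.063 | 0.153 | 0.300 | 0.670 |
| Relative treewidth $\tau(\rho)$ | 0.003 | 0.034 | 0.086 | 0.179 | 0.468 |
| Inference base $2^{\tau(\rho)}$ | 1.002 | 1.024 | 1.061 | 1.132 | 1.383 |

As in Kundu et al., local scores are arbitrary non-negative numbers supplied as input. We do not claim that our hard instances arise from a particular statistical score.

## 2. Preliminaries

### 2.1. Notation

We write $[K]=\{1,\dots,K\}$. For a DAG $D$ on a set $V$ of $n$ vertices, $Pa_v^D$ is the parent set of $v$. The *moralised graph* $\mathcal M(D)$ is the union of the cliques on the sets $Pa_v^D\cup\{v\}$.

A *tree decomposition* of a graph is a tree with a set of vertices, called a bag, at each node. Every edge lies in a bag, and the bags containing any given vertex form a non-empty subtree. The width is the largest bag size minus one. We use two standard facts. Every clique lies in some bag. Also, every tree with non-negative node weights has a *centroid*, a node whose removal leaves subtrees with at most half of the total weight each.

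Let $\mathrm{tw}(D)$ be the least width of a tree decomposition of $\mathcal M(D)$. Let $\mathrm{del}_c(D)$ be the least number of vertices whose deletion from $\mathcal M(D)$ leaves components of size at most $c$. Thus $\mathcal M(D)\in\Pi_d+kv$ means $\mathrm{del}_d(D)\le k$. We always have $\mathrm{tw}(D)<\mathrm{del}_c(D)+c$.

### 2.2. Bayesian Network Structure Learning (BNSL)

The input lists the parent sets $P$ with positive rational score $f_v(P)$. All other local scores are zero.

> $(\Pi_d+kv)$-BNSL
> **Input:** A vertex set $V$ and non-negative local scores $f_v$
> **Question:** Maximise $f(D)=\sum_v f_v(Pa_v^D)$ over DAGs $D$ with $\mathrm{del}_d(D)\le k$.

We denote the optimum by $\mathrm{OPT}_{d,k}$ and put $\mathrm{OPT}_d=\mathrm{OPT}_{d,0}$. Ratios are measured against this optimum, although the output may lie outside the class.

### 2.3. Label Cover and Expanders

A Label Cover instance consists of a bipartite graph with sides $U,U'$, label sets $\Sigma_0,\Gamma$, and a map $\pi_{yy'}:\Sigma_0\to\Gamma$ for each edge $yy'$. A labelling satisfies $yy'$ if $\pi_{yy'}$ sends the label of $y\in U$ to the label of $y'\in U'$. The *value* is the largest fraction of edges satisfied by one labelling.

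**Lemma 1 (Arora et al., 1998; Raz, 1998; Feige, 1998)** *There is $c_0>0$ such that, for every integer $r\ge1$, it is NP-hard to distinguish value $1$ from value at most $2^{-c_0r}$. This holds with $|\Sigma_0|=7^r$, $|\Gamma|=2^r$, all degrees in $U$ equal to $3^r$, and all degrees in $U'$ equal to $5^r$.*

By taking disjoint copies, we may assume that these instances are larger than any given constant. The next lemma follows from explicit expanders of every size (see Dinur, 2007) by adding loops and taking powers.

**Lemma 2** *For every $\eta>0$ there is $b$ such that, on any given vertex set, one can construct in polynomial time a $b$-regular multigraph whose random-walk matrix has all eigenvalues except the largest in $[-\eta,\eta]$.*

## 3. Approximation Algorithm for $(\Pi_d+kv)$-BNSL

Fix $d$ and a rational $\rho\in(0,1)$. Hidden constants in this section may depend on $d$, $k$ and $\rho$. We first treat $k=0$.

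### 3.1. Overlapping Components

The idea is to choose candidate components that may overlap, and to let each vertex take its parents from the first component that contains it.

For each non-empty $S\subseteq V$ with $|S|\le d$, let $D_S$ be a best DAG on $S$, and let $w(S)$ be its score. A sequence $\mathbf S=(S_1,\dots,S_t)$ of such sets defines a directed graph $D(\mathbf S)$. A vertex that first occurs in $S_j$ takes its parent set from $D_{S_j}$. A vertex that never occurs has no parents.

Let $Y_0$ count the vertices that belong to $S_j$ for at least two indices $j$. For $j\in[t]$, let $Y_j$ count the vertices in both $S_1\cup\dots\cup S_j$ and $S_{j+1}\cup\dots\cup S_t$.

**Observation 3** *The graph $D=D(\mathbf S)$ is acyclic, $\mathrm{del}_d(D)\le Y_0$, and $\mathrm{tw}(D)\le d+\max_{j\in[t]}Y_j$.*

**Proof** The index of first occurrence never decreases along an arc. It would therefore be constant on a directed cycle, which would then lie in a single $D_{S_j}$. This is impossible.

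Every edge of $\mathcal M(D)$ lies inside some $S_j$. Once the vertices counted by $Y_0$ are deleted, each component is an isolated vertex or a subset of one $S_j$.

Finally, take a path whose $j$th bag consists of $S_j$ and the vertices counted by $Y_j$. A vertex lies in exactly the bags from its first occurrence to its last. Adding singleton bags for the vertices that never occur gives a tree decomposition. ■

We choose the sets using the linear program

$$\max\sum_S w(S)x_S\quad\text{subject to}\quad \sum_{S\ni v}x_S=1\ \ (v\in V),\qquad x\ge0. \tag{1}$$

Let $x$ be an optimal solution and $w^*$ its value. The components of an optimal network give a feasible solution, so $w^*\ge\mathrm{OPT}_d$.

Put $p=1/\sum_Sx_S$. Since $\sum_S|S|x_S=n$, we have $1/n\le p\le d/n$. Under the distribution $\mu(S)=px_S$, every vertex is covered with probability exactly $p$. Assume $n>d$, and let $t$ be the least integer with $(1-p)^{t-1}\le1-\rho$. Then $t=\mathcal O(n)$.

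**Lemma 4** *If $S_1,\dots,S_t$ are drawn independently from $\mu$, then*

$$\mathbb E f(D(\mathbf S))\ge\Bigl(\rho+\frac{1-\rho}{n}\Bigr)w^*,\qquad \mathbb EY_0=\kappa(\rho)n+\mathcal O(1),\qquad \max_{j\in[t]}\mathbb EY_j\le\tau(\rho)n+\mathcal O(1).$$

**Proof** For $S\ni v$, the probability that $v$ first occurs in $S_j$ and that $S_j=S$ is $(1-p)^{j-1}px_S$. Uncovered vertices have non-negative scores, so

$$\mathbb Ef(D(\mathbf S))\ge\sum_{j=1}^t(1-p)^{j-1}p\sum_Sx_Sw(S)=\bigl(1-(1-p)^t\bigr)w^*.$$

The first claim follows from $(1-p)^t\le(1-\rho)(1-1/n)$.

The choice of $t$ gives $(1-p)^t=1-\rho+\mathcal O(1/n)$ and $tp=-\ln(1-\rho)+\mathcal O(1/n)$. Hence

$$\mathbb EY_0=n\bigl(1-(1-p)^t-tp(1-p)^{t-1}\bigr)=\kappa(\rho)n+\mathcal O(1).$$

For $j\in[t]$, the inequality of arithmetic and geometric means gives

$$\mathbb EY_j=n\bigl(1-(1-p)^j\bigr)\bigl(1-(1-p)^{t-j}\bigr)\le n\bigl(1-(1-p)^{t/2}\bigr)^2=\tau(\rho)n+\mathcal O(1).\quad■$$

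### 3.2. The Algorithm

To meet all these bounds with one deterministic choice, we use the potential

$$\Phi(\mathbf S)=\frac{f(D(\mathbf S))}{w^*}-n^{-11}\sum_{j=0}^t(Y_j-\mathbb EY_j)^{16}.$$

**Algorithm 1**

1. If $n$ is below a sufficiently large constant, solve the instance exactly and stop.
2. Compute all $D_S$ and solve (1). If $w^*=0$, return the empty DAG.
3. For $j=1,\dots,t$, choose $S_j$ in the support of $\mu$ so as to maximise $\mathbb E[\Phi\mid S_1,\dots,S_j]$.
4. Return $D(\mathbf S)$.

**Theorem 5** *Algorithm 1 runs in polynomial time and returns a DAG $D$ with*

$$f(D)\ge\rho\,\mathrm{OPT}_d,\qquad \mathrm{del}_d(D)\le\kappa(\rho)n+\mathcal O(n^{3/4}),\qquad \mathrm{tw}(D)\le\tau(\rho)n+\mathcal O(n^{3/4}).$$

**Proof** **Approximation ratio.** Replacing one set changes each $Y_j$ by at most $2d$. The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr[|Y_j-\mathbb EY_j|\ge s]\le2\exp\bigl(-s^2/(2td^2)\bigr).$$

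Thus each sixteenth central moment is $\mathcal O(n^8)$, and the term subtracted in $\Phi$ has expectation $\mathcal O(n^{-2})$. By Lemma 4, $\mathbb E\Phi\ge\rho$ for large $n$. Step 3 never decreases the conditional expectation, so the final sequence has $\Phi\ge\rho$. In particular, $f(D)\ge\rho w^*$.

**Width.** Each local score used by $D$ is at most $\mathrm{OPT}_d$, so $f(D)/w^*\le n$. Since $\Phi\ge0$, every $j$ satisfies $(Y_j-\mathbb EY_j)^{16}\le n^{12}$. Hence $Y_j\le\mathbb EY_j+n^{3/4}$. Now apply Observation 3 and Lemma 4.

**Running time.** Program (1) has $\mathcal O(n^d)$ variables. The conditional expectation of the score is computed vertex by vertex, as in Lemma 4. Each $Y_j$ is a sum of $n$ indicators, one per vertex. The rest of $\Phi$ therefore expands into polynomially many products of at most 16 indicators. We evaluate the conditional expectation of each product by dynamic programming over the remaining draws. For each vertex involved, the state records its numbers of occurrences up to and after position $j$, both capped at two. There are constantly many states, and all numbers have polynomial bit length. ■

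**Corollary 6** *For every fixed $k$, the guarantees of Theorem 5 can be achieved in polynomial time with $\mathrm{OPT}_{d,k}$ in place of $\mathrm{OPT}_d$.*

**Proof** Try every *core* $Z\subseteq V$ with $|Z|\le(d+1)k$. Find a best DAG on $Z$, and run Algorithm 1 on $V\setminus Z$ with scores $f'_v(P)=\max_{T\subseteq Z}f_v(P\cup T)$. Join the two DAGs using the maximising sets $T$. No arc enters $Z$, so the result is acyclic. Adding $Z$ to the deletion set and to every bag costs $\mathcal O(1)$ vertices. Return the best result.

Let $D^*$ attain $\mathrm{OPT}_{d,k}$ with deletion set $X$. Let $Z$ consist of $X$ and all components of $\mathcal M(D^*)-X$ that contain a parent of a vertex of $X$. A parent set is a clique and meets at most one component, so $|Z|\le(d+1)k$. All parents of vertices of $Z$ lie in $Z$, and $\mathcal M(D^*-Z)$ has components of size at most $d$. For this core, we recover at least the score of $D^*$ on $Z$, and at least a $\rho$ fraction of its score outside $Z$. ■

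## 4. Optimality of the Trade-Offs

We now construct instances in which every high-scoring network contains cliques that overlap as much as the random sets of Section 3. Fix $\rho\in(0,1)$ and put $\lambda=-\ln(1-\rho)$. Then

$$\kappa(\rho)=\rho-\lambda e^{-\lambda},\qquad\tau(\rho)=(1-e^{-\lambda/2})^2.$$

### 4.1. A Well-Mixed Labelling Problem

A *$K$-system* consists of sets $U$ and $E$, label sets $\Sigma$ and $\Gamma$, and, for every $e\in E$ and $i\in[K]$, an element $u_{e,i}\in U$ and a map $\pi_{e,i}:\Sigma\to\Gamma$. We call $(e,i)$ an *incidence* of $u_{e,i}$. A tuple $\omega\in\Sigma^K$ is *consistent for $e$* if $\pi_{e,1}(\omega_1)=\dots=\pi_{e,K}(\omega_K)$. The system is *mixed* if every $\psi:U\to[0,1]$ satisfies

$$\Bigl|\,\mathbb E_{e\in E}\prod_{i=1}^K\psi(u_{e,i})-\bigl(\mathbb E_{u\in U}\psi(u)\bigr)^K\Bigr|\le\frac1K. \tag{2}$$

**Lemma 7** *For every $K\ge2$ there are a number $\Delta$ and finite sets $\Sigma,\Gamma$ with $|\Sigma|>|\Gamma|$ for which the following holds. Given a mixed $K$-system with $|U|\ge K$ and at most $\Delta$ incidences per element, it is NP-hard to distinguish these cases.*

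- ***Yes:*** *there are labels $(\sigma_u)_{u\in U}$ such that $(\sigma_{u_{e,1}},\dots,\sigma_{u_{e,K}})$ is consistent for every $e$.*
- ***No:*** *for all lists $A_u\subseteq\Sigma$ of size at most $K^2$, the sets $\pi_{e,i}(A_{u_{e,i}})$, $i\in[K]$, are pairwise disjoint for all but a $1/K$ fraction of the $e\in E$.*

**Proof** Take an instance from Lemma 1 with $2^{-c_0r}\le K^{-7}$. Place on $U$ the $b$-regular expander of Lemma 2 with $\eta=K^{-2}$, and number the $b$ neighbours of each vertex, with multiplicity. Put $\Sigma=\Sigma_0^b$.

A *path from* $y'\in U'$ is a triple $(y,u,j)$ such that $yy'$ is a Label Cover edge and $y$ is the $j$th expander neighbour of $u$. A member $e$ of $E$ consists of a vertex $y'$ and a $K$-tuple of paths from $y'$. If its $i$th path is $(y,u,j)$, set $u_{e,i}=u$ and $\pi_{e,i}(\sigma)=\pi_{yy'}(\sigma_j)$. All degrees are constant, so the number of incidences per element is constant.

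To verify (2), let $\bar\psi(y')$ be the mean of $\psi(u)$ over the paths from $y'$, and let $H$ be the walk matrix of the expander. Jensen's inequality and biregularity give

$$\mathbb E_{y'}(\bar\psi(y')-\mathbb E\psi)^2\le\mathbb E_y\bigl((H\psi)(y)-\mathbb E\psi\bigr)^2\le K^{-4}.$$

The first term in (2) equals $\mathbb E_{y'}\bar\psi(y')^K$. Since $s\mapsto s^K$ is $K$-Lipschitz on $[0,1]$, inequality (2) follows.

If the value is 1, take a satisfying labelling and give each $u$ the tuple of its neighbours' labels. This yields the Yes case.

Now suppose the value is at most $K^{-7}$, and fix lists, which we may assume non-empty. We label the original instance at random, making all choices uniformly and independently.

- For $y\in U$, choose $(u,j)$ such that $y$ is the $j$th neighbour of $u$, choose $\sigma\in A_u$, and use $\sigma_j$.
- For $y'\in U'$, choose a path $(y,u,j)$ from $y'$, choose $\sigma\in A_u$, and use $\pi_{yy'}(\sigma_j)$.

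Fix $i\ne i'$. The expected fraction of satisfied edges equals the probability that, for a random $e$, independent random members of the lists at positions $i$ and $i'$ have equal projections. Hence the two projected lists intersect with probability at most $K^4\cdot K^{-7}$. A union bound over the pairs $i,i'$ gives the No case. ■

### 4.2. The Reduction

From a system as in Lemma 7 we build a BNSL instance with two kinds of vertices:

- a *root* $(e,g)$ for every $e\in E$ and every function $g:\Sigma^K\to[K]$;
- a *sink* $(e,h)$ for every $e\in E$ and every function $h:\Gamma\to[K]$.

Let there be $n_0$ roots and $m$ sinks. Since $|\Sigma|^K>|\Gamma|$, we have $m\le n_0/K$ and $n_0\ge(1-1/K)n$.

A pair $(u,\sigma)\in U\times\Sigma$ *serves* the sink $(e,h)$ if $h(\pi_{e,i}(\sigma))=i$ for some incidence $(e,i)$ of $u$. A *view* of $(u,\sigma)$ chooses, for every incidence $(e,i)$ of $u$, a tuple $\omega^{e,i}$ that is consistent for $e$ and has $i$th entry $\sigma$. The *block* of this view is the set of roots

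$$\{(e,g):\ g(\omega^{e,i})=i\text{ for some incidence }(e,i)\text{ of }u\}.$$

A sink has score 1 for a parent set if that set is the block of a view of a pair serving the sink. All other local scores are 0. For fixed $K$, the construction takes polynomial time. Put $d=\Delta(K^{|\Sigma|^K}+K^{|\Gamma|})$.

Roots are indexed by whole tuples so that different labels of the same $u$ give independent-looking blocks, even where their projections agree.

**Observation 8** *In the Yes case, $\mathrm{OPT}_d=m$.*

**Proof** Let $\omega^e$ be the consistent tuple of labels on $e$, and let $\gamma_e$ be its common projection. Give each $(u,\sigma_u)$ the view with $\omega^{e,i}=\omega^e$. A root $(e,g)$ lies only in the block of $u_{e,g(\omega^e)}$, so these blocks are disjoint.

The sink $(e,h)$ is served by $(u,\sigma_u)$ for $u=u_{e,h(\gamma_e)}$. Give it the block of $u$ as its parent set. Every sink then scores 1. Each component consists of one block and the sinks assigned to it, and so has at most $d$ vertices. ■

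For an indexed family $\mathcal B$ of sets of roots, let $z(\mathcal B)$ be the fraction of roots that lie in none of them.

**Lemma 9** *For every $\xi>0$ and all sufficiently large $K$, the following holds in the No case. If $f(D)\ge\rho m$, then there is an indexed family $\mathcal A$ of cliques of roots in $\mathcal M(D)$, with non-negative weights $\nu$ of total $\lambda$, such that*

$$z(\mathcal A)\ge e^{-\lambda}-\xi\qquad\text{and}\qquad z(\mathcal B)\le e^{-\nu(\mathcal B)}+\xi\quad\text{for all }\mathcal B\subseteq\mathcal A.$$

**Proof** For each scoring sink, choose a pair and a view that witness its score. Let $\mathcal A_0$ be the set of chosen pairs. For each pair, retain one of its chosen views, and let the pair index that view's block. This block is a parent set of $D$, and hence a clique of $\mathcal M(D)$.

Whenever more than $K^2$ pairs have the same first entry $u$, keep exactly $K^2$ of them and call $u$ *truncated*. Let $\mathcal A_1$ be the resulting set, and let $A_u$ be its list of labels at $u$. Call $e$ *good* if its $K$ projected lists are pairwise disjoint. At most a $1/K$ fraction of $E$ is not good.

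Put $\beta=1-1/K$. For $\mathcal B\subseteq\mathcal A_1$, let $\ell_u(\mathcal B)$ count its pairs with first entry $u$, and define

$$q(\mathcal B)=\mathbb E_u\,\beta^{\ell_u(\mathcal B)},\qquad Q_e(\mathcal B)=\prod_{i=1}^K\beta^{\ell_{u_{e,i}}(\mathcal B)}.$$

By (2), $|\mathbb E_eQ_e(\mathcal B)-q(\mathcal B)^K|\le1/K$.

**Roots.** Fix a good $e$. For each $i$ and each pair $(u_{e,i},\sigma)\in\mathcal B$, consider the tuple $\omega^{e,i}$ of its retained view. These tuples are all distinct. Two with the same $i$ differ in their $i$th entry, and two with different $i$ differ in their common projection. For uniformly random $g$, the events $g(\omega^{e,i})=i$ are therefore independent, each with probability $1/K$. Thus $\mathcal B$ misses exactly a $Q_e(\mathcal B)$ fraction of the roots $(e,g)$. Averaging over $e$ gives

$$|z(\mathcal B)-q(\mathcal B)^K|\le2/K. \tag{3}$$

**Sinks.** If $e$ is good and no $u_{e,i}$ is truncated, the fraction of sinks $(e,h)$ served by no pair of $\mathcal A_0$ is

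$$\prod_{i=1}^K\beta^{|\pi_{e,i}(A_{u_{e,i}})|}\ge Q_e(\mathcal A_1).$$

If some $u_{e,i}$ is truncated, then $Q_e(\mathcal A_1)\le\beta^{K^2}\le1/K$. For every good $e$, the unserved fraction is thus at least $Q_e(\mathcal A_1)-1/K$. Every scoring sink is served by $\mathcal A_0$, so averaging gives

$$q(\mathcal A_1)^K\le1-\rho+3/K. \tag{4}$$

**Weights.** Let $\lambda_K=K\bigl(1-(1-\rho+3/K)^{1/K}\bigr)$, which tends to $\lambda$ as $K\to\infty$. By (4), $K(1-q(\mathcal A_1))\ge\lambda_K$. Choose an inclusion-minimal $\mathcal A\subseteq\mathcal A_1$ for which $\lambda':=K(1-q(\mathcal A))\ge\lambda_K$. Removing one pair changes $K(1-q)$ by at most $1/|U|\le1/K$. Hence $\lambda_K\le\lambda'\le\lambda_K+1/K$.

Give each $(u,\sigma)\in\mathcal A$ the weight

$$\nu'(u,\sigma)=\frac{K\,(1-\beta^{\ell_u(\mathcal A)})}{|U|\,\ell_u(\mathcal A)}.$$

The total weight is $\lambda'$. The function $\ell\mapsto1-\beta^\ell$ is concave and vanishes at zero, so $K(1-q(\mathcal B))\ge\nu'(\mathcal B)$ for all $\mathcal B\subseteq\mathcal A$. By (3),

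$$z(\mathcal B)\le e^{-\nu'(\mathcal B)}+2/K,\qquad z(\mathcal A)\ge(1-\lambda'/K)^K-2/K.$$

Finally, put $\nu=(\lambda/\lambda')\nu'$. This changes the weight of any subfamily by at most $|\lambda-\lambda'|$. All error terms tend to zero as $K\to\infty$, uniformly in the instance and in $D$. ■

Call a root *covered* if it lies in a member of $\mathcal A$. By Lemma 9, at least a $\rho-\xi$ fraction of the roots is covered. A covered root is *private to* $\mathcal B\subseteq\mathcal A$ if it lies in no member of $\mathcal A\setminus\mathcal B$.

**Lemma 10** *Let $a>0$, and consider any number of disjoint subfamilies of $\mathcal A$, each of weight at most $a$. The fraction of roots that are private to one of them is at most*

$$\lambda e^{-\lambda}\,\frac{e^a-1}{a}+\Bigl(\frac{4\lambda}{a}+2\Bigr)\xi.$$

**Proof** Repeatedly merge two subfamilies whose total weight is at most $a$. Private roots remain private. At the end, at most one subfamily has weight at most $a/2$, so at most $2\lambda/a+1$ subfamilies remain. By Lemma 9 and convexity, the fraction private to a remaining subfamily $\mathcal B$ is

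$$z(\mathcal A\setminus\mathcal B)-z(\mathcal A)\le e^{-\lambda}(e^{\nu(\mathcal B)}-1)+2\xi\le e^{-\lambda}\nu(\mathcal B)\frac{e^a-1}{a}+2\xi.$$

Summing over the subfamilies proves the claim. ■

We can now prove the main result.

**Theorem 11** *For all $\rho\in(0,1)$ and $\varepsilon>0$, there are $d\in\mathbb N$ and $\delta>0$ with the following property. Given local scores in $\{0,1\}$ and a number $m$, it is NP-hard to distinguish these cases.*

- ***Yes:*** $\mathrm{OPT}_d=m$.
- ***No:*** *every DAG $D$ with $f(D)\ge\rho m$ satisfies*

$$\mathrm{tw}(D)>(\tau(\rho)-\varepsilon)n\qquad\text{and}\qquad\mathrm{del}_{\delta n}(D)>(\kappa(\rho)-\varepsilon)n.$$

**Proof** Use the reduction above. Observation 8 handles the Yes case. In the No case, let $f(D)\ge\rho m$ and take $\mathcal A$ from Lemma 9.

**Treewidth.** In any tree decomposition of $\mathcal M(D)$, assign each clique of $\mathcal A$, with its weight, to a node whose bag contains it. Let $X$ be the bag of a centroid. Each subtree left by removing the centroid defines a subfamily of weight at most $\lambda/2$. A covered root outside $X$ occurs in only one of these subtrees, so it is private to that subfamily. Lemma 10 with $a=\lambda/2$ gives

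$$\frac{|X|}{n_0}\ge\rho-\xi-2e^{-\lambda}(e^{\lambda/2}-1)-10\xi=\tau(\rho)-11\xi.$$

**Deletions.** Suppose all components of $\mathcal M(D)-X$ have at most $\delta n$ vertices. For each component $C$, let $\mathcal B_C$ consist of the cliques of $\mathcal A$ that meet $C$. These subfamilies are disjoint, and every covered root in $C$ is private to $\mathcal B_C$.

At most $\lambda/a$ components have $\nu(\mathcal B_C)>a$, and together they contain at most $\lambda\delta n/a$ vertices. Applying Lemma 10 to the others gives

$$|X|\ge\Bigl(\rho-\lambda e^{-\lambda}\frac{e^a-1}{a}-\Bigl(\frac{4\lambda}{a}+3\Bigr)\xi\Bigr)n_0-\frac{\lambda\delta}{a}\,n.$$

Recall that $n_0\ge(1-1/K)n$ and $n\ge K$, and that $(e^a-1)/a\to1$ as $a\to0$. Both claims follow by choosing first $a$ small, then $\xi$ and $\delta$ small, and finally $K$ large. ■

Suppose a polynomial-time algorithm guaranteed ratio $\rho$ for this $d$, together with either treewidth at most $(\tau(\rho)-\varepsilon)n$ or at most $(\kappa(\rho)-\varepsilon)n$ deletions. Testing whether its output scores at least $\rho m$ would then distinguish the two cases. Both coefficients in Corollary 6 are therefore optimal, unless P = NP.

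## 5. Lower Bound for Small Width

Theorem 11 concerns a fixed ratio and large $d$. We now consider ratios of order $1/d$.

Fix $\varepsilon\in(0,1)$. Put $\alpha=\min\{c_0,\varepsilon\}/3$ and $t=\lceil6/\alpha\rceil$. Let $R=8^r$ be sufficiently large in terms of $\varepsilon$, and put $\gamma=R^{-\alpha}$. Lemma 1 gives instances of value 1 or at most $\gamma$.

Replace each vertex of $U$ by $3^r$ copies and each vertex of $U'$ by $5^r$ copies, and join all copies of adjacent vertices with the original constraint. The value is unchanged, as one sees by choosing a random copy of each vertex. The new graph is regular, with the same number $N$ of vertices on each side. We may assume that $N$ is large in terms of $R$. On each side, identify the labels with distinct elements of the field $\mathbb F_R$.

For every Label Cover vertex $y$, create a copy of the plane $\mathbb F_R^2$, whose points are roots. Create also $M=\lfloor NR/(16t^2)\rfloor$ sinks, so that $n\le3NR^2$.

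Each sink draws $t$ edges and, for each of their $2t$ endpoints, an *intercept* in $\mathbb F_R$. All draws are uniform and independent. The sink has score 1 for every parent set formed as follows. Choose a satisfying pair of labels separately for each of its edges. For each endpoint $y$, with chosen label $a$ and intercept $b$, take the line $\{(s,as+b):s\in\mathbb F_R\}$ in the plane of $y$. The parent set is the union of these $2t$ lines. All other local scores are 0.

**Lemma 12** *Each of the following holds with probability at least $3/4$.*

1. *If the value is 1, then $\mathrm{OPT}_{2tR+1}\ge M/2$.*
2. *If the value is at most $\gamma$, then every DAG with $\mathrm{tw}(D)+1\le\gamma^2N$ has $f(D)<N$.*

**Proof** **Value 1.** Call a sink *clean* if no other sink draws any of its $2t$ pairs of endpoint and intercept. A sink fails to be clean with probability at most $2t\cdot Mt/(NR)\le1/8$. By Markov's inequality, at least $M/2$ sinks are clean with probability at least $3/4$.

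Give the clean sinks the parent sets determined by a satisfying labelling, and give all other vertices no parents. Lines in the same plane are parallel, and different clean sinks use different intercepts. Their parent sets are therefore disjoint, and every component has at most $2tR+1$ vertices.

**Value at most $\gamma$.** A *pattern* marks each Label Cover vertex with a label, a *name* in $[R]$, or a star. It may use the star at most $\gamma N$ times and each name at most $2t\gamma N$ times. There are at most $(3R)^{2N}$ patterns.

A sink *fits* a pattern if there is a name $j$ such that each of its $t$ edges is satisfied by the labels of the pattern, has a starred endpoint, or has an endpoint named $j$. For a fixed pattern and name, a random edge qualifies with probability at most $\gamma+\gamma+2t\gamma$. So sinks fit a fixed pattern independently, each with probability at most $R((2t+2)\gamma)^t\le R^{-4}$. The probability that some pattern is fitted by $N$ sinks is at most

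$$(3R)^{2N}\binom MNR^{-4N}\le(9/R)^N\le\frac14,$$

where we used $\binom MN\le(eM/N)^N\le R^N$.

It remains to obtain such a pattern from a DAG with $f(D)\ge N$ and $\mathrm{tw}(D)+1\le\gamma^2N$. Choose $N$ scoring sinks and the lines witnessing their scores. In a rooted optimal tree decomposition, assign each of these sinks to a node whose bag contains its parents.

Repeatedly select a lowest node whose remaining subtree carries more than $\gamma N$ sinks, and cut off that subtree. At most $1/\gamma$ nodes are selected, so the union $X$ of their bags has size at most $\gamma N$. Removing the selected nodes from the original tree leaves subtrees with at most $\gamma N$ sinks each.

Let the sinks of each such subtree form a *group*, and let each sink assigned to a selected node form its own group. Parent sets from different groups meet only in $X$. Merge groups, keeping their sizes at most $\gamma N$, until at most $2/\gamma+1\le R$ remain. Give the groups distinct names.

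Mark each Label Cover vertex $y$ by the first rule that applies.

- If its plane meets $X$, give it a star.
- If exactly one group uses its plane, give it that group's name.
- If several groups use its plane, their lines from different groups are disjoint and hence parallel. All chosen lines in the plane therefore have the same slope. Give $y$ that slope as its label.
- Otherwise, give it any label.

A group uses at most $2t\gamma N$ planes, so this is a pattern. Each of the $N$ sinks fits it, using the name of its own group. ■

**Theorem 13** *For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds for all sufficiently large $d$. Unless NP ⊆ BPP, no polynomial-time algorithm returns, on all sufficiently large instances, a DAG with*

$$f(D)\ge\frac Cd\,\mathrm{OPT}_d\qquad\text{and}\qquad\mathrm{tw}(D)\le\frac{n}{d^{2+\varepsilon}}.$$

**Proof** Let $R$ be the largest power of 8 with $2tR+1\le d$, so that $d/(16t)\le R\le d$. Put $C=1024t^3$, and run the supposed algorithm on the instance above.

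If the value is 1, then with probability at least $3/4$,

$$\mathrm{OPT}_d\ge\frac M2\ge\frac{NR}{64t^2}\ge\frac{Nd}{C},$$

and the output scores at least $N$.

If the value is at most $\gamma$, note that $\mathrm{tw}(D)+1\le3NR^{-\varepsilon}+1\le\gamma^2N$ for large $R$ and $N$. With probability at least $3/4$, the output then scores less than $N$. This solves an NP-hard problem with bounded error. ■

The same bound applies to outputs in $\Pi_c+sv$ with $c+s\le n/d^{2+\varepsilon}$. Conversely, $\tau(\rho)\le\rho^2$, so Theorem 5 attains ratio $C/d$ with treewidth $C^2n/d^2+o(n)$ for every rational $0<C<d$. Hence the exponent 2 cannot be lowered.

## 6. Conclusion

We determined how much width a polynomial-time learner needs in order to compete, for all fixed $d$ and $k$, with the best network in $\Pi_d+kv$. Unless P = NP, the threshold for ratio $\rho$ is a deleted fraction of $\rho+(1-\rho)\ln(1-\rho)$, or a relative treewidth of $(1-\sqrt{1-\rho})^2$. One algorithm attains both. Equivalently, for $0<w<1$, a treewidth budget of $wn$ has approximation threshold $2\sqrt w-w$. The exact curves for a fixed small component size, such as $d=3$, remain open.

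## References

Almost tight bound for weighted $k$-set packing. Preprint, arXiv:2612.06893, 2026.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

P. Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. *Nordic Journal of Computing*, 7(3):178–184, 2000.

D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data*, pages 121–130. Springer, 1996.

S. Davies, V. Guruswami, and X. Ren. Scheduling problems with constrained rejections. arXiv:2511.00184, 2025.

I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.

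N. Grüttemeier and C. Komusiewicz. Learning Bayesian networks under sparsity constraints: A parameterized complexity analysis. *Journal of Artificial Intelligence Research*, 74:1225–1267, 2022.

J. Harviainen, F. Sommer, and M. Sorge. Exact and approximate algorithms for polytree learning. arXiv:2605.03622, 2026.

J. H. Korhonen and P. Parviainen. Tractable Bayesian network structure learning with bounded vertex cover number. In *Advances in Neural Information Processing Systems 28*, pages 622–630, 2015.

M. Kundu, P. Parviainen, and S. Saurabh. Time–approximation trade-offs for learning Bayesian networks. In *Probabilistic Graphical Models*, PMLR 246:486–497, 2024.

S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, 50(2):157–224, 1988.

E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. In *Innovations in Theoretical Computer Science*, 2024.

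E. Lee, O. Svensson, and T. Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. arXiv:2409.17831, 2024.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

P. Raghavan and C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. Preprint, arXiv:2612.07662, 2026.

M. Taziki and R. Zenklusen. Improved approximation for weighted $k$-set packing via a simple two-phase approach. arXiv:2611.20724, 2026.
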